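# The Sharp Asymptotic Rate of the Indefinite Proximal Augmented Lagrangian Method and its Application to Full Jacobian Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Ma and Yuan proved that the proximal augmented Lagrangian method (ALM) with dual step size $\gamma\in(0,2)$ tolerates an indefinite proximal term as long as its parameter $\tau$ exceeds $\tau_\gamma=(2+\gamma)/4$. We determine how much speed this relaxation can gain. For convex programs with a saddle point, consider the worst-case ratio of the squared $N$-th step to the squared initial distance, both in the norm of their analysis. For fixed $\gamma$, and uniformly in $\tau_\gamma<\tau\le1$, this ratio is asymptotic to
$$\max\Big\{\frac{\gamma}{\mathrm eN},\ 4\mathrm e^{-8(\tau-\tau_\gamma)N}\Big\}.$$
For the linearized ALM with the best penalty parameter, it follows that the worst-case number of iterations needed to reach a small KKT residual is asymptotically proportional to $\tau$ and independent of $\gamma$. In this sense indefiniteness saves less than half of the work, and a longer dual step saves nothing. For monotone inclusions we obtain the same formula with $\gamma/(\mathrm eN)$ replaced by $\max\{1,\gamma/(2-\gamma)\}/(\mathrm eN)$, so for $\gamma\ne1$ the convex rate cannot be derived from monotonicity alone. For full Jacobian splitting with $m$ blocks of full column rank and a budget of $N$ iterations, the sharp rate sets in at the proximal parameter $\tau_\gamma m-1+(1+o(1))\,m\ln N/(8N)$.

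**Keywords:** convex programming, augmented Lagrangian method, indefinite proximal term, Jacobian splitting, worst-case rate, lower bound

## 1 Introduction

The subject of this paper is the convex program
$$\min\{\theta(x)\mid Ax=b,\ x\in\mathcal X\},\tag{1.1}$$
where $\theta$ is a closed proper convex function on a Euclidean space and $\mathcal X$ is closed and convex. Let $B$ be the subdifferential of the sum of $\theta$ and the indicator function of $\mathcal X$. We assume throughout that the set $\Omega^*$ of saddle points $u^*=(x^*,\lambda^*)$, that is, of solutions of
$$A^T\lambda\in B(x),\qquad Ax=b,\tag{1.2}$$
is nonempty.

For $\beta>0$ let $\mathcal L_\beta(x,\lambda)=\theta(x)-\lambda^T(Ax-b)+\frac\beta2\|Ax-b\|^2$. He, Ma and Yuan [10] introduced the indefinite proximal ALM
$$\begin{cases}x^{k+1}=\arg\min\{\mathcal L_\beta(x,\lambda^k)+\frac12\|x-x^k\|_{D_0}^2\mid x\in\mathcal X\},\\ \lambda^{k+1}=\lambda^k-\gamma\beta(Ax^{k+1}-b),\end{cases}\qquad D_0=D-(1-\tau)\beta A^TA.\tag{1.3}$$
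We study it under the standing assumptions
$$0<\gamma<2,\qquad \tau_\gamma:=\frac{2+\gamma}4<\tau\le1,\qquad D\succeq0,\qquad W:=D+\tau\beta A^TA\succ0.\tag{1.4}$$
For $D\succ0$ and $\tau<1$, Theorems 3.1 and 3.6 of [10] show that $u^k=(x^k,\lambda^k)$ converges to a saddle point, and that its distance to each saddle point is nonincreasing in the norm defined by
$$H=\begin{pmatrix}D+(1-\tau)\beta A^TA&0\\0&\frac1{\gamma\beta}I\end{pmatrix}.$$
Convergence extends to all of (1.4), because lowering $\tau$ slightly with $D_0$ fixed makes $D$ positive definite. When $\tau=1$, $\|\cdot\|_H$ may be only a seminorm. For $\tau<\tau_\gamma$, a divergent example is given in [10].

Small $\tau$ and large $\gamma$ are both meant to accelerate the method, and the condition $\tau>\tau_\gamma$ forces a choice between them. A convergence theorem does not say which choice is better, or by how much. To answer this, let $\rho_N(\tau,\gamma)$ be the smallest number such that
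$$\|u^{N+1}-u^N\|_H^2\le\rho_N(\tau,\gamma)\,\|u^0-u^*\|_H^2$$
for all problems (1.1), all $\beta$ and $D$ allowed by (1.4), all $u^0$ and all $u^*\in\Omega^*$. Our main result is that, for fixed $\gamma$ and $N\to\infty$,
$$\boxed{\ \rho_N(\tau,\gamma)=(1+o(1))\max\Big\{\frac{\gamma}{\mathrm eN},\ 4\mathrm e^{-8(\tau-\tau_\gamma)N}\Big\}\quad\text{uniformly in }\tau\in(\tau_\gamma,1].\ }\tag{1.5}$$

Since $H$ depends on the parameters, we also express the result in quantities that do not. For the linearized ALM with $\|A\|\le L$ and the best $\beta$, the smallest squared KKT residual in $N$ iterations is, in the worst case, asymptotic to $\tau L^2\|u^0-u^*\|^2/(\mathrm eN)$. The dual step size has disappeared from this expression. Under a local error bound, the worst-case linear rate is also independent of $\gamma$ to leading order as the problem becomes ill-conditioned. In these regimes it pays to shorten the dual step, since that permits a smaller $\tau$, but the gain over $\tau=1$ stays below a factor of two. The second term in (1.5) limits how closely $\tau$ should approach $\tau_\gamma$: a budget of $N$ iterations requires a margin of about $\ln N/(8N)$.

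The scheme also makes sense when $B$ in (1.2) is any maximal monotone operator, with the subproblem replaced by its optimality condition. We call this the *monotone case*, and (1.1) the *convex case*. In the monotone case we prove (1.5) with the numerator $\gamma$ replaced by $\max\{1,\gamma/(2-\gamma)\}$, which is strictly larger unless $\gamma=1$. Thus the two classes have the same convergence threshold but different rates.

The closest earlier result is the exact bound $N^N/(N+1)^{N+1}\sim1/(\mathrm eN)$ of Gu and Yang [9] for the proximal point algorithm. It applies to (1.3) when $\gamma=\tau=1$. Related exact bounds are known for Krasnosel'skii–Mann iterations [12] and for Douglas–Rachford splitting [1]. For indefinite proximal ALMs and for proximal Jacobian splitting, residual estimates of the right order appear in [5] and [8], respectively, without sharp constants. The linearized ALM is an instance of the Chambolle–Pock method [3] with extrapolation parameter $1/\gamma$. Work on enlarged step sizes for such methods concerns convergence [2, 14] and ergodic gap rates [6]. We know of no earlier sharp constant for (1.3) with $\gamma\neq1$ or $\tau<1$. Our lower bounds concern the unmodified scheme; Halpern anchoring is known to improve the order of the squared residual of a nonexpansive iteration to $1/N^2$ [13].

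The main work is the upper bound. The contraction inequality weights primal and dual motion differently when $\gamma\ne1$. We show that in the convex case the two kinds of motion, averaged over long windows, are asymptotically equal. This rests on a discrete version of the virial identity of mechanics and on a two-sided bound for correlations between subgradients and iterates at arbitrary time lags. One side of that bound is the classical observation behind Zames–Falb multipliers [15].

Section 2 collects elementary estimates. Section 3 proves the upper bound in (1.5), and Section 4 gives matching examples. Sections 5 and 6 treat the linearized ALM and full Jacobian splitting, and Section 7 concludes.

## 2 Preliminaries

This section applies to both cases. We write
$$\varepsilon=\tau-\tau_\gamma\in(0,\tfrac12),\qquad \omega=\mathrm e^{-8\varepsilon}.$$
The letter $C$ denotes positive constants that depend only on $\gamma$.

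### 2.1 Normalization

Fix $u^*\in\Omega^*$. Take $W^{1/2}(x-x^*)$ and $(\lambda-\lambda^*)/\sqrt\beta$ as the new variables $x$ and $\lambda$, and put $K=\sqrt\beta AW^{-1/2}$. Then $u^*=0$, and (1.3) becomes
$$g^{k+1}:=x^k-x^{k+1}+K^T(\lambda^k-Kx^k)\in\widetilde B(x^{k+1}),\qquad \lambda^{k+1}=\lambda^k-\gamma Kx^{k+1},\tag{2.1}$$
where $\widetilde B$ is maximal monotone and $0\in\widetilde B(0)$. In the convex case $\widetilde B=\partial f$ with $f\ge f(0)=0$. Indeed, $f$ is the function $\theta(x)-\theta(x^*)-(\lambda^*)^T(Ax-b)$, restricted to $\mathcal X$ and written in the new variable. The matrix $D$ becomes $I-\tau K^TK\succeq0$, and
$$\|(x,\lambda)\|_H^2=\|x\|_D^2+(1-\tau)\|Kx\|^2+\tfrac1\gamma\|\lambda\|^2=\|x\|^2-(2\tau-1)\|Kx\|^2+\tfrac1\gamma\|\lambda\|^2.\tag{2.2}$$
We use these variables until the end of Section 4.

### 2.2 An energy identity

Call a sequence $v^k=(y^k,\nu^k)$, $k\ge0$, a *trajectory* if $\nu^{k+1}=\nu^k-\gamma Ky^{k+1}$. Shifts and linear combinations of trajectories are trajectories. Define
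$$g_v^{k+1}=y^k-y^{k+1}+K^T(\nu^k-Ky^k),$$
$$Q_k(v)=\|y^{k+1}-y^k\|_D^2+(1-\tau)\|K(y^k+y^{k+1})\|^2+4\varepsilon\|Ky^{k+1}\|^2 .$$
Thus $Q_k(v)$ is a nonnegative, hence convex, quadratic form in $(y^k,y^{k+1})$. Expanding it and using $4\varepsilon=4\tau-2-\gamma$ gives the second expression
$$\begin{aligned}Q_k(v)={}&\|y^{k+1}-y^k\|^2+(2-\gamma)\|Ky^{k+1}\|^2-\|K(y^{k+1}-y^k)\|^2\\&+2(1-\tau)\big(\|Ky^k\|^2-\|Ky^{k+1}\|^2\big).\end{aligned}\tag{2.3}$$
The first assertion below is the contraction inequality of [10] with all remainder terms retained.

**Lemma 2.1.** *Every trajectory satisfies*
$$\|v^k\|_H^2-\|v^{k+1}\|_H^2=2\langle g_v^{k+1},y^{k+1}\rangle+Q_k(v),\tag{2.4}$$
$$2\varepsilon\|v^{k+1}-v^k\|_H^2\le Q_k(v),\tag{2.5}$$
$$\|v^{k+2}-v^k\|_H^2\le C\big(Q_k(v)+Q_{k+1}(v)\big).\tag{2.6}$$

**Proof.** Put $q_k=Ky^k$ and $p_k=q_k+q_{k+1}$. Since $2\langle\nu^k,q_{k+1}\rangle=(\|\nu^k\|^2-\|\nu^{k+1}\|^2)/\gamma+\gamma\|q_{k+1}\|^2$, we have
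$$\begin{aligned}2\langle g_v^{k+1},y^{k+1}\rangle={}&\|y^k\|^2-\|y^{k+1}\|^2-\|y^{k+1}-y^k\|^2+\tfrac1\gamma\big(\|\nu^k\|^2-\|\nu^{k+1}\|^2\big)\\&+\gamma\|q_{k+1}\|^2-2\langle q_k,q_{k+1}\rangle .\end{aligned}$$
Adding (2.3) and using (2.2) gives (2.4).

Next, $\|v^{k+1}-v^k\|_H^2=\|y^{k+1}-y^k\|_D^2+(1-\tau)\|2q_{k+1}-p_k\|^2+\gamma\|q_{k+1}\|^2$. Hence $Q_k(v)-2\varepsilon\|v^{k+1}-v^k\|_H^2$ equals
$$(1-2\varepsilon)\|y^{k+1}-y^k\|_D^2+\tfrac\gamma2(1-\tau)\|p_k\|^2+2\|2\varepsilon q_{k+1}+(1-\tau)p_k\|^2,$$
which proves (2.5).

Finally,
$$\|v^{k+2}-v^k\|_H^2=\|y^{k+2}-y^k\|_D^2+(1-\tau)\|p_{k+1}-p_k\|^2+\gamma\|p_{k+1}\|^2.$$
The first two terms total at most $2(Q_k+Q_{k+1})$. Since $(2-\gamma)/4=(1-\tau)+\varepsilon$, the third is controlled by
$$\tfrac{2-\gamma}4\|p_{k+1}\|^2\le(1-\tau)\|p_{k+1}\|^2+2\varepsilon\big(\|q_{k+1}\|^2+\|q_{k+2}\|^2\big)\le Q_k+Q_{k+1}.\qquad\square$$

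### 2.3 One-step and two-step differences

Call a trajectory *dissipative* if $\langle g_v^k,y^k\rangle\ge0$ for all $k\ge1$. By (2.4), it then satisfies
$$Q_k(v)\le\|v^k\|_H^2-\|v^{k+1}\|_H^2.\tag{2.7}$$
Monotonicity of $\widetilde B$ shows that $(u^k)_k$ and all differences $(u^{k+j}-u^k)_k$, $j\ge0$, are dissipative. Therefore the sequences
$$E_k=\|u^k\|_H^2,\qquad V_k=\|u^{k+1}-u^k\|_H^2,\qquad P_k=\tfrac14\|u^{k+2}-u^k\|_H^2$$
are nonincreasing. The triangle inequality gives $P_k\le V_k\le4E_k$.

**Lemma 2.2.** *For all $k\geq0$,*
$$E_{k+1}\le E_k-2\varepsilon V_k,\qquad P_k\le\frac{CE_0}{k+1},\qquad V_{k+1}\le\omega V_k+(1-\omega)P_k.$$

**Proof.** The first inequality follows from (2.5) and (2.7). By (2.6) and (2.7), $\sum_kP_k\le CE_0$, which gives the second.

Apply (2.5) and (2.7) to $v^k=u^{k+1}-u^k$ and use the parallelogram law. This yields $V_{k+1}\le V_k-2\varepsilon(2V_k+2V_{k+1}-4P_k)$, that is,
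$$V_{k+1}-P_k\le\frac{1-4\varepsilon}{1+4\varepsilon}\,(V_k-P_k).$$
Now use $V_k\ge P_k$ and $(1-4\varepsilon)/(1+4\varepsilon)\le\mathrm e^{-8\varepsilon}$. $\square$

The usual argument from monotone residuals [11] gives $V_N\le E_0/(2\varepsilon(N+1))$ at this point. This constant blows up at the threshold, whereas the true one does not.

## 3 The upper bound

### 3.1 The key theorem

Set
$$c=\begin{cases}\gamma&\text{in the convex case},\\ \max\{1,\gamma/(2-\gamma)\}&\text{in the monotone case},\end{cases}\qquad \Phi_N=\max\Big\{\frac c{\mathrm eN},\,4\omega^N\Big\}.$$

**Theorem 3.1.** *Under (1.4), in both cases, $V_N\le(1+o(1))\,\Phi_NE_0$ as $N\to\infty$. The term $o(1)$ depends only on $N$ and $\gamma$.*

We first estimate displacements over many steps, then pass to two steps, and finally to one.

### 3.2 Correlations of subgradients and iterates

The next lemma is the only place where we use more than monotonicity.

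**Lemma 3.2.** *In the convex case, for every integer $j$,*
$$\sum_{k\ge1,\ k+j\ge1}|\langle g^k,x^{k+j}\rangle|\le3E_0.$$

**Proof.** Let $\sigma_k=\langle g^k,x^k\rangle$. The subgradient inequality at $x^k$, tested at $0$, gives $0\le f(x^k)\le\sigma_k$. Tested at $x^l$, it gives
$$\langle g^k,x^l\rangle\le\sigma_k+f(x^l)-f(x^k)\le\sigma_k+\sigma_l\qquad(k,l\ge1).$$
Using this with $k$ and $l$ interchanged, we obtain
$$\langle g^k,x^l\rangle=\sigma_k+\sigma_l-\langle g^l,x^k\rangle-\langle g^k-g^l,x^k-x^l\rangle\ge-\langle g^k-g^l,x^k-x^l\rangle.$$
Hence $|\langle g^k,x^l\rangle|\le\sigma_k+\sigma_l+\langle g^k-g^l,x^k-x^l\rangle$.

Put $l=k+j$ and sum over $k$. By (2.4) for $u$, the first two terms contribute at most $E_0$ together. By (2.4) for $(u^{k+|j|}-u^k)_k$, the last contributes at most $\frac12\|u^{|j|}-u^0\|_H^2\le2E_0$. $\square$

### 3.3 Dissipation over long windows

For an integer $M\ge1$, write $\delta v^k=v^{k+M}-v^k$.

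**Lemma 3.3.** *Let $v=u$ or $v=\delta u$, and let $0\le k_0<k_1-M$. Then*
$$\frac1{cM^2}\sum_{k=k_0+1}^{k_1-M}\|\delta v^k\|_H^2\le\|v^{k_0}\|_H^2-\|v^{k_1}\|_H^2+C\Big(\frac{\|v^{k_0}\|_H^2}{\varepsilon M^2}+\frac{E_0}M\Big).$$

**Proof.** Consider the averaged trajectory $\bar v^k=(\bar y^k,\bar\nu^k)=\frac1M\sum_{i=0}^{M-1}v^{k+i}$. It satisfies $\bar v^{k+1}-\bar v^k=\delta v^k/M$. With unmarked sums taken over $k_0+1\le k\le k_1-M$, put
$$S_x=\sum\|\bar y^{k+1}-\bar y^k\|^2,\qquad S_\lambda=\gamma\sum\|K\bar y^{k+1}\|^2,\qquad S_K=\sum\|K(\bar y^{k+1}-\bar y^k)\|^2.$$
By (2.2) and $\tau>\frac12$, the left side of the assertion is at most $(S_x+S_\lambda)/c$.

We first bound the terms that will be errors. By the definition of $Q_k$ and (2.7),
$$S_K\le\frac4{M^2}\sum_{k>k_0}\|Ky^k\|^2\le\frac{\|v^{k_0}\|_H^2}{\varepsilon M^2}.\tag{3.1}$$
Moreover, $\|\nu^k\|^2\le\gamma\|v^k\|_H^2\le4\gamma E_0$, and $K\bar y^k=(\nu^{k-1}-\nu^{k+M-1})/(\gamma M)$ for $k\ge1$. Define $I_k=\langle\bar\nu^k,K\bar y^k\rangle-\frac12\|K\bar y^k\|^2$. Then
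$$\|K\bar y^k\|^2+|I_k|\le CE_0/M\qquad(k\ge1).\tag{3.2}$$

Convexity of $Q_k$ and (2.7) give
$$\sum Q_k(\bar v)\le\sum_{k=k_0}^{k_1-1}Q_k(v)\le\|v^{k_0}\|_H^2-\|v^{k_1}\|_H^2.$$
Summing (2.3) for $\bar v$ therefore yields
$$S_x+\frac{2-\gamma}\gamma S_\lambda\le\|v^{k_0}\|_H^2-\|v^{k_1}\|_H^2+S_K+\frac{CE_0}M.\tag{3.3}$$
In the monotone case the left side is at least $(S_x+S_\lambda)/c$, and the lemma follows from (3.1).

In the convex case, write the left side of (3.3) as
$$\tfrac1\gamma(S_x+S_\lambda)+\big(1-\tfrac1\gamma\big)(S_x-S_\lambda).$$
It remains to bound $|S_x-S_\lambda|$. The definition of $g_{\bar v}$ and the relation $\bar\nu^k=\bar\nu^{k+1}+\gamma K\bar y^{k+1}$ give the virial identity
$$\begin{aligned}\langle g_{\bar v}^{k+1},\bar y^{k+1}-\bar y^k\rangle={}&-\|\bar y^{k+1}-\bar y^k\|^2+\gamma\|K\bar y^{k+1}\|^2\\&+\tfrac12\|K(\bar y^{k+1}-\bar y^k)\|^2+I_{k+1}-I_k.\end{aligned}\tag{3.4}$$
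Its left side equals $M^{-2}\sum_{i=0}^{M-1}\langle g_v^{k+1+i},y^{k+M}-y^k\rangle$. For either choice of $v$, this expands into at most $8M$ terms $\pm M^{-2}\langle g^{k+i'},x^{k+j'}\rangle$, with offsets $i',j'\ge0$ independent of $k$. By Lemma 3.2, its sum over $k$ is at most $24E_0/M$ in absolute value. Summing (3.4) and using (3.2), we get
$$|S_x-S_\lambda|\le\tfrac12S_K+CE_0/M.$$
Together with (3.1) and (3.3), this proves the lemma. $\square$

### 3.4 The two-step difference

**Lemma 3.4.** *Fix $\gamma$. Along any sequence of problems, parameters and horizons with $\varepsilon N\to\infty$,*
$$P_N\le(1+o(1))\frac{cE_0}{\mathrm eN}.$$

**Proof.** If $E_0=0$, then $P_N=0$. Otherwise scale so that $E_0=1$. Since $\varepsilon N\to\infty$ forces $N\to\infty$, we have $\max\{N^{1/3},\varepsilon^{-1/2}\}=o(N^{1/2})$. We can therefore choose even integers $M$ with
$$\varepsilon M^2\to\infty,\qquad M^3/N\to\infty,\qquad M^2/N\to0.\tag{3.5}$$
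The sequence $F_k=\|\delta u^k\|_H^2/M^2$ is nonincreasing. The triangle inequality and Lemma 2.2 give $F_k\le P_k\le C/(k+1)$.

Fix an integer $J\ge1$ and put
$$h=1/J,\qquad n=\lfloor N/(J+1)\rfloor,\qquad \varphi_j=nF_{jn}/c.$$
Then $\varphi_j\le C$ for $j\ge1$, and $M=o(n)$. Below we apply Lemma 3.3 with $k_0=jn$ and $k_1=(j+1)n$. Sums over $k$ have the range in that lemma, which contains $n-M$ indices.

*Step 1: two recursions.* Lemma 3.3 for $v=u$ gives
$$E_{(j+1)n}+\varphi_{j+1}\le E_{jn}+o(1)\qquad(0\le j<J).\tag{3.6}$$
Now let $1\le j<J$. Apply the lemma to $v=\delta u$ and multiply by $n/(cM^2)$. The error becomes at most $C(\varphi_j/(\varepsilon M^2)+n/M^3)$, which tends to zero by (3.5). Thus
$$Z_j:=\frac n{c^2M^4}\sum\|\delta^2u^k\|_H^2\le\varphi_j-\varphi_{j+1}+o(1).\tag{3.7}$$

With $\Gamma_k=\langle u^k,\delta u^k\rangle_H$ we have the identity
$$\|\delta u^k\|_H^2=\Gamma_{k+M}-\Gamma_k-\langle u^{k+M},\delta^2u^k\rangle_H.$$
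After summation at most $2M$ of the terms $\Gamma_k$ remain, each of absolute value at most $M\sqrt{F_{jn}}\le CM/\sqrt n$. Divide by $cM^2$ and apply the Cauchy–Schwarz inequality. This gives
$$\varphi_{j+1}\le\sqrt{E_{jn}Z_j}+o(1).$$
Since $2h\sqrt{E_{jn}Z_j}\le Z_j+h^2E_{jn}$, it follows from (3.7) that
$$(1+2h)\varphi_{j+1}\le\varphi_j+h^2E_{jn}+o(1)\qquad(1\le j<J).\tag{3.8}$$

*Step 2: a weighted sum.* For $0\le j\le J$ define the nonnegative weights
$$a_j=(1-jh)(1+h)^j,\qquad w_j=j(1+h)^j.$$
They play the role of the multipliers in the exact analyses [9, 12]. For $j<J$, direct calculation gives
$$a_j-a_{j+1}=h^2(j+1)(1+h)^j\ge h^2w_j,$$
$$w_{j+1}-(1+2h)w_j-a_{j+1}=(1+h)^j\big(h+(j+1)h^2\big)\le2\mathrm eh.$$
Let $\Psi_j=a_jE_{jn}+w_j\varphi_j$. Add $a_{j+1}$ times (3.6) to $w_j$ times (3.8); the latter is not needed for $j=0$, since $w_0=0$. The result is
$$\Psi_{j+1}\le\Psi_j+2\mathrm eh\,\varphi_{j+1}+o(1).$$
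We have $\Psi_0=1$ and $a_J=0$, and (3.6) gives $\sum_{j=1}^J\varphi_j\le1+o(1)$. Hence
$$J(1+1/J)^J\varphi_J\le1+2\mathrm e/J+o(1).\tag{3.9}$$

*Step 3: from $M$ steps to two.* The interval $[Jn,(J+1)n]$ contains $\lfloor n/M\rfloor$ consecutive subintervals $[k,k+M]$. On one of them,
$$P_k-P_{k+M}\le P_{Jn}/\lfloor n/M\rfloor\le CM/n^2.$$
For this $k$, let $d_i=\frac12(u^{k+2i+2}-u^{k+2i})$ for $0\le i<M/2$. The mean of these vectors is $\delta u^k/M$. Applying (2.6) and (2.7) to the trajectory $(\frac12(u^{l+2}-u^l))_l$ gives
$$\|d_{i+1}-d_i\|_H^2\le C(P_{k+2i}-P_{k+2i+2}).$$
Therefore $\|d_i-d_0\|_H^2\le CM(P_k-P_{k+M})\le CM^2/n^2$ for all $i$, and
$$\sqrt{P_N}\le\|d_0\|_H\le\sqrt{F_k}+CM/n\le\sqrt{F_{Jn}}+o(N^{-1/2}).$$
With (3.9), this shows
$$\limsup NP_N\le c\,\frac{(1+1/J)(1+2\mathrm e/J)}{(1+1/J)^J}.$$
Let $J\to\infty$. $\square$

### 3.5 Proof of Theorem 3.1

It suffices to prove $\limsup V_N/\Phi_N\le1$ along an arbitrary sequence of problems and parameters with $N\to\infty$, $E_0=1$ and $\gamma$ fixed. We may pass to subsequences freely. By Lemma 2.2, for $0\le k\le l\le N$ and $N\ge2$,
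$$V_l\le\omega^{l-k}V_k+(1-\omega)\sum_{j=k}^{l-1}\omega^{l-1-j}P_j\le\omega^{l-k}V_k+C\varepsilon\ln N.\tag{3.10}$$
If $\varepsilon N$ is bounded, this gives $V_N\le4\omega^N+o(1)$ with $\omega^N$ bounded away from zero, which proves the claim. Assume from now on that $\varepsilon N\to\infty$.

We first show that, for any integers $0\le n=o(N)$,
$$V_N\le\omega^{N-n}V_n+\frac{cE_n}{\mathrm eN}+o(\Phi_N).\tag{3.11}$$
Fix $\eta\in(0,\frac12)$ and split the weighted sum in (3.10), with $k=n$ and $l=N$, into three parts.

* For $j\ge(1-\eta)N$, the weights total at most one. Lemma 3.4, applied to the iteration started at $u^n$, bounds this part by $(1+o(1))cE_n/(\mathrm e(1-\eta)N)$.
* For $\eta N\le j<(1-\eta)N$, we have $P_j\le C/(\eta N)$, and the weights total at most $\omega^{\eta N-1}\to0$. This part is $o(1/N)$.
* The part with $j<\eta N$ is at most $C\varepsilon\,\omega^{(1-\eta)N}\ln N$. Since $\varepsilon\omega^{\eta N}\le1/(\eta N)$, this is at most
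$$\frac C\eta\,(\omega^N)^{1-2\eta}\Big(\frac1N\Big)^{2\eta}N^{2\eta-1}\ln N=o(\Phi_N).$$

Letting $\eta\to0$ proves (3.11).

If $\varepsilon\ge\ln N/N$, then $\omega^N\le N^{-8}$, and (3.11) with $n=0$ completes the proof.

Suppose instead that $\varepsilon<\ln N/N$. We show that the two main terms in (3.11) have to share the initial energy. Fix $t>0$, and put $n=\lceil t/\varepsilon\rceil=o(N)$ and $\alpha=V_n/(4\omega^n)$. Here $\omega^{-n}$ and $\varepsilon n$ are bounded, and $\varepsilon\ln N\to0$. So (3.10) with $l=n$ gives $V_k\ge4\alpha\omega^k-o(1)$, uniformly for $k\le n$. By Lemma 2.2 and $1-\omega\le8\varepsilon$,
$$E_n\le1-2\varepsilon\sum_{k<n}V_k\le1-\alpha(1-\mathrm e^{-8t})+o(1).$$
Substituting in (3.11), we obtain
$$\frac{V_N}{\Phi_N}\le\alpha+E_n+o(1)\le\frac{1}{1-\mathrm e^{-8t}}+o(1).$$
Let $t\to\infty$. $\square$

## 4 Optimality of the bound

**Theorem 4.1.** *Fix $\gamma\in(0,2)$. In both cases, the supremum of $V_N/E_0$ over all problems with $E_0>0$ is $(1+o(1))\Phi_N$, uniformly in $\tau\in(\tau_\gamma,1]$. In particular, (1.5) holds.*

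**Proof.** Only the lower bounds remain. In each example below, the iteration is a linear map $T$ and $H\succ0$. The operator norm of $T^N(T-I)$ is at least its spectral radius. Hence every eigenvalue $z$ of $T$ gives
$$\sup V_N/E_0\ge|z|^{2N}|1-z|^2.\tag{4.1}$$

*Convex examples.* Take $\min\{0\mid\kappa x=0,\ x\in\mathbb R\}$ with $\beta=1$, $0<\kappa\le\tau^{-1/2}$ and $D=1-\tau\kappa^2$. Up to scaling, this is the example of [10, Section 4]. The iteration is
$$x^{k+1}=(1-\kappa^2)x^k+\kappa\lambda^k,\qquad\lambda^{k+1}=\lambda^k-\gamma\kappa x^{k+1},\tag{4.2}$$
with characteristic polynomial $(z-1)^2+\kappa^2((1+\gamma)z-1)$.

For $(1+\gamma)^2\kappa^2<4\gamma$, the roots are nonreal and satisfy
$$|z|^2=1-\kappa^2,\qquad|1-z|^2=\gamma\kappa^2.\tag{4.3}$$
With $\kappa^2=1/N$, (4.1) gives $(1+o(1))\gamma/(\mathrm eN)$, independently of $\tau$. Slow rotations of this kind are a standard source of lower bounds [4, 7, 9].

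The term $4\omega^N$ matters only when $\varepsilon\le\ln N/N$, in which case $\tau<1$ for large $N$. With $\kappa^2=1/\tau$ the roots are
$$z_\pm=\frac{2\tau-1-\gamma\pm\sqrt{1-4\gamma\varepsilon}}{2\tau},\qquad z_-=-1+4\varepsilon+O(\varepsilon^2),\qquad z_+=\frac{2-\gamma}{2+\gamma}+O(\varepsilon).\tag{4.4}$$
Since $\varepsilon^2N\to0$, (4.1) with $z_-$ gives $(4+o(1))\omega^N$. This settles the convex case. By continuity in $\kappa$, the same lower bound holds if $D\succ0$ is required, as in [10].

*Monotone examples.* Identify $\mathbb R^2$ with $\mathbb C$, so that multiplication by $\mathrm i$ is a skew operator. For $K=0$ and $\widetilde B(x)=\mathrm ix/\sqrt N$, there is an eigenvalue $z=1/(1+\mathrm i/\sqrt N)$. Then (4.1) gives $(1+o(1))/(\mathrm eN)$.

For $K=\sqrt t\,I$ and $\widetilde B(x)=\mathrm ix$, the eigenvalues solve
$$\big((1+\mathrm i)z-1+t\big)(z-1)+\gamma tz=0.$$
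The simple root $z=1$ at $t=0$ continues as $z=1+\mathrm i\gamma t-(\gamma+\mathrm i\gamma^2)t^2+O(t^3)$. Therefore
$$|z|^2=1-\gamma(2-\gamma)t^2+O(t^3),\qquad|1-z|^2=\gamma^2t^2+O(t^3).$$
Choosing $\gamma(2-\gamma)t^2=1/N$ gives $(1+o(1))\gamma/((2-\gamma)\mathrm eN)$. Neither iteration depends on $\tau$, and the convex example supplies the term $4\omega^N$. $\square$

## 5 Application to the linearized ALM

We return to the original variables and fix $\tau$ and $\gamma$ as in (1.4). Suppose $\|A\|\le L$. The linearized ALM is (1.3) with
$$D_0=rI-\beta A^TA,\qquad r=\tau\beta L^2.$$
Then $W=rI$ and $D=\tau\beta(L^2I-A^TA)\succeq0$. We measure accuracy by the KKT residual
$$\operatorname{res}(x,\lambda)^2=\operatorname{dist}(A^T\lambda,B(x))^2+\|Ax-b\|^2.$$
It is evaluated at $\hat u^k=(x^{k+1},\hat\lambda^k)$, where $\hat\lambda^k=\lambda^k-\beta(Ax^k-b)$ is the multiplier estimate used by the primal step. That step certifies
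$$A^T\hat\lambda^k-r(x^{k+1}-x^k)\in B(x^{k+1}).$$

Let $\beta_*=1/(L\sqrt{\tau\gamma})$. This choice equates the primal and dual step lengths, so that $1/r=\gamma\beta_*$ and $r^2=\tau L^2/\gamma$. It gives
$$\operatorname{res}(\hat u^k)\le r\|u^{k+1}-u^k\|,\tag{5.1}$$
with equality when $B$ is single-valued.

### 5.1 Iteration complexity

**Theorem 5.1.** *Let $\mathcal R_N(\beta)$ be the supremum of $\min_{0\le k\le N}\operatorname{res}(\hat u^k)^2$ over all problems with $\|A\|\le L$ and all starting points with $\operatorname{dist}(u^0,\Omega^*)\le1$. In the convex case,*
$$\lim_{N\to\infty}N\mathcal R_N(\beta_*)=\frac{\tau L^2}{\mathrm e}\le\liminf_{N\to\infty}N\mathcal R_N(\beta)\qquad\text{for every }\beta>0.$$
*In the monotone case, $\lim N\mathcal R_N(\beta_*)=\tau L^2/(\mathrm e\min\{\gamma,2-\gamma\})$.*

**Proof.** Let $\beta=\beta_*$, and let $u^*$ be the saddle point nearest to $u^0$. By (2.2), $E_0\le r\|u^0-u^*\|^2$. By (2.2) and (2.7) for the one-step difference, for $k\ge1$,
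$$r\|u^{k+1}-u^k\|^2=V_k+(2\tau-1)\beta\|A(x^{k+1}-x^k)\|^2\le V_k+\frac{V_{k-1}-V_k}{4\varepsilon}.$$
Put $n=\lceil\sqrt N\rceil$. Some $k\in(N-n,N]$ satisfies $V_{k-1}-V_k\le V_{N-n}/n$. For this $k$, Theorem 3.1 gives
$$r^2\|u^{k+1}-u^k\|^2\le(1+o(1))\,\frac c\gamma\,\frac{\tau L^2}{\mathrm eN}\operatorname{dist}(u^0,\Omega^*)^2,\tag{5.2}$$
where $o(1)$ depends only on $N,\tau,\gamma$. With (5.1), this proves both upper bounds.

For the convex lower bound, fix any $\beta>0$ and take $\min\{0\mid ax=0\}$ with $a=L\sqrt{\tau/N}$. Its normalized iteration is (4.2) with $\kappa^2=1/N$. In the normalized variables,
$$\frac{\lambda^kx^{k+1}-x^k\lambda^{k+1}}{\gamma\kappa}=(1-\kappa^2)(x^k)^2+\frac{(\lambda^k)^2}\gamma+\frac{\gamma-1}\gamma\kappa x^k\lambda^k=(1+O(\kappa))\Big((x^k)^2+\frac{(\lambda^k)^2}\gamma\Big).$$
The left side is a multiple of the determinant of two consecutive iterates, so each step multiplies it by $\det T=1-\kappa^2$. In the original variables, $r(x^k)^2+(\lambda^k)^2/(\gamma\beta)$ therefore retains at least the fraction $(1-o(1))/\mathrm e$ of its initial value for all $k\le N$.

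Start from the unit coordinate vector with the larger weight in this form. Then $\|u^k\|^2\ge(1-o(1))/\mathrm e$ for all $k\le N$. Since $\|\hat u^k-u^k\|=O(a)\|u^k\|$ and $\operatorname{res}(u)=a\|u\|$, the lower bound follows.

For the monotone lower bound, use the two monotone examples of Section 4, realized with $A=L\sqrt\tau\,K$ and $B=r\widetilde B$. Equality holds in (5.1), so $\operatorname{res}(\hat u^k)^2\ge rV_k\ge rV_N$ for $k\le N$. Also $E_0=(1-o(1))r\|u^0\|^2$, because $K\to0$. This gives the stated constant. $\square$

Thus, relative to the classical choice $\tau=\gamma=1$, the asymptotic worst-case iteration count for convex programs is multiplied by exactly $\tau$. The infimum of this factor is $1/2$, approached as $\gamma\to0$. For monotone inclusions with $\beta=\beta_*$, the factor is $\tau/\min\{\gamma,2-\gamma\}$. Its infimum is $3/4$, approached at $\gamma=1$.

### 5.2 Linear convergence under an error bound

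**Theorem 5.2.** *Consider the convex case with $\beta=\beta_*$. Suppose that, for some $\mu>0$, we have $\mu\operatorname{dist}(u,\Omega^*)\le\operatorname{res}(u)$ in a neighborhood of the limit of the iterates. Then*
$$\limsup_{k\to\infty}\operatorname{dist}(u^k,\Omega^*)^{2/k}\le1-(1-o(1))\frac{\mu^2}{\tau L^2}\qquad\text{as }\mu/L\to0,$$
*where $o(1)$ depends only on $\mu/L,\tau,\gamma$. For all sufficiently small $\mu/L$, there is a problem satisfying this error bound whose rate is exactly $1-\mu^2/(\tau L^2)$ for every $\beta>0$.*

**Proof.** Let $N=\lceil\tau L^2/\mu^2\rceil$. Relabel an iterate as $u^0$, late enough that all subsequent $\hat u^k$ lie in the neighborhood. Put $d=\operatorname{dist}(u^0,\Omega^*)$. For the index $k\le N$ in (5.2),
$$r\|u^{k+1}-u^k\|\le(1+o(1))\mu d/\sqrt{\mathrm e}.$$
Hence $\operatorname{dist}(\hat u^k,\Omega^*)\le(1+o(1))d/\sqrt{\mathrm e}$, by (5.1) and the error bound. Furthermore,
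$$\lambda^{k+1}-\hat\lambda^k=(1-1/\gamma)(\lambda^{k+1}-\lambda^k)-\beta A(x^{k+1}-x^k),$$
so $\|u^{k+1}-\hat u^k\|\le C\|u^{k+1}-u^k\|=O(\mu/L)\,d$. Within at most $N+1$ steps, the squared distance has thus been multiplied by at most $(1+o(1))/\mathrm e$.

The intermediate iterates stay within $Cd$ of $\Omega^*$. Indeed, for the nearest $u^*$ and $j\ge1$,
$$r\|u^j-u^*\|^2\le E_j+\beta\|Ax^j-b\|^2\le E_j+V_{j-1}/\gamma\le(1+4/\gamma)rd^2.$$
Repeating the argument from $u^{k+1}$ gives the rate $\exp(-(1-o(1))/(N+1))$, which is the asserted bound.

For sharpness take $\min\{0\mid\mu x=0\}$ and $u^0\neq0$. Here $\operatorname{res}(u)=\mu\|u\|$, and (4.3) applies with $\kappa^2=\mu^2/(\tau L^2)$. $\square$

## 6 Application to full Jacobian splitting

### 6.1 The multi-block scheme

Let $m\ge2$, and let (1.1) have the separable form $\theta(x)=\sum_{i=1}^m\theta_i(x_i)$, $Ax=\sum_{i=1}^mA_ix_i$ and $\mathcal X=X_1\times\dots\times X_m$. Assume that each $A_i$ has full column rank. The Jacobian scheme of [10, Section 5] computes, in parallel,
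$$x_i^{k+1}=\arg\min_{x_i\in X_i}\Big\{\mathcal L_\beta(x_1^k,\dots,x_i,\dots,x_m^k,\lambda^k)+\frac{s\beta}2\|A_i(x_i-x_i^k)\|^2\Big\},\tag{6.1}$$
and then updates $\lambda$ as in (1.3). This is (1.3) with
$$W=(1+s)\beta\operatorname{diag}(A_1^TA_1,\dots,A_m^TA_m),\qquad\tau=\frac{1+s}m.$$
Here $D=W-\tau\beta A^TA\succeq0$, because $\|\sum_iA_ix_i\|^2\le m\sum_i\|A_ix_i\|^2$. So (1.4) holds for $\tau_\gamma m-1<s\le m-1$.

### 6.2 The smallest useful $s$ for a given budget

**Theorem 6.1.** *Fix $m\ge2$ and $\gamma\in(0,2)$. Run (6.1) for $N$ iterations with the constant parameter*
$$s=s_N=\frac{2+\gamma}4\,m-1+t_N\frac{m\ln N}N,\qquad t_N>0,\quad s_N\le m-1.$$
*Write $R^2=\sum_i\|A_i(x_i^0-x_i^*)\|^2$.*

*(i) If $\liminf t_N>1/8$, then, uniformly over problems, $\beta$, starting points and saddle points,*
$$\|Ax^N-b\|^2\le\frac{1+o(1)}{\mathrm eN}\Big((1+s_N)R^2+\frac{\|\lambda^0-\lambda^*\|^2}{\gamma\beta^2}\Big).$$

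*(ii) For every choice of $t_N$ and $\beta$, there are problems, depending on $N$, with $R=1$, $\lambda^0=\lambda^*$ and*
$$\|Ax^N-b\|^2\ge(1-o(1))\frac{1+s_N}{\mathrm eN}.$$

*(iii) If $\limsup t_N<1/8$, then $N\|Ax^N-b\|^2\to\infty$ for one fixed problem with $R=1$ and $\lambda^0=\lambda^*$.*

**Proof.** We have $\gamma\beta\|Ax^N-b\|^2\le V_{N-1}$ and
$$E_0\le(1+s)\beta R^2+\|\lambda^0-\lambda^*\|^2/(\gamma\beta).$$
Under the hypothesis of (i), $\omega^{N-1}\le\mathrm e^4N^{-8t_N}=o(1/N)$. So (i) follows from Theorem 3.1.

For the examples take $X_i=\mathbb R$, $\theta_i=0$, $b=0$ and the unit columns
$$A_i=\Big(\sqrt{1-a^2}\cos\frac{2\pi i}m,\ \sqrt{1-a^2}\sin\frac{2\pi i}m,\ a\Big)^T,\qquad0<a\le1.$$
Let $u^*=0$, $x_i^0=1/\sqrt m$ and $\lambda^0=0$. Since $\sum_iA_i=(0,0,ma)^T$, induction shows that
$$x_i^k=\xi_k/\sqrt m,\qquad\lambda^k=(0,0,\beta\sqrt{1+s}\,\zeta_k)^T,$$
where $(\xi_k,\zeta_k)$ follows (4.2) with $\kappa=a/\sqrt\tau$, starting from $(1,0)$. Moreover,
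$$\|Ax^N\|^2=(1+s)\kappa^2\xi_N^2.\tag{6.2}$$

For small $\kappa$, the eigenvalue $z$ in the upper half-plane has an argument that is continuous in $\kappa$ and, by (4.3), asymptotic to $\sqrt\gamma\,\kappa$. We can therefore choose $\kappa=(1+o(1))N^{-1/2}$ so that $N\arg z=\pi\lceil\sqrt{\gamma N}/\pi\rceil$. Then $z^N$ is real and $T^N=z^NI$. Consequently $\xi_N^2=(1-\kappa^2)^N\to1/\mathrm e$, and (6.2) proves (ii).

For (iii), take $a=1$. Then $\xi_N=c_+z_+^N+c_-z_-^N$, with $z_\pm$ as in (4.4). From $\xi_0=1$ and $\xi_1=1-1/\tau=z_+z_-$ we find
$$c_-=\frac{z_+(1-z_-)}{z_+-z_-}\to\frac{2-\gamma}2>0,\qquad c_+=1-c_-.$$
The term $z_+^N$ decays exponentially in $N$, whereas $z_-^{2N}=(1+o(1))N^{-8t_N}$. By (6.2), $N\|Ax^N\|^2=mN\xi_N^2\to\infty$. $\square$

In particular, when $\lambda^0=\lambda^*$, as for feasibility problems started with a zero multiplier, the best worst-case squared residual over this range of $s$ is $(1+o(1))(2+\gamma)mR^2/(4\mathrm eN)$. Any fixed $t_N>1/8$ attains it, while any fixed $t_N<1/8$ loses a power of $N$.

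## 7 Conclusions

For each $\gamma\in(0,2)$, we have determined the asymptotic worst-case rate of the indefinite proximal ALM, uniformly up to the threshold of He, Ma and Yuan. For convex programs the worst case is asymptotically attained by one scalar linear equation, through either a slow rotation or a nearly undamped oscillation of period two. The rotation limits the benefit of indefiniteness to a factor below two. The oscillation forces a margin of about $\ln N/(8N)$ above the threshold when only $N$ iterations are available. For monotone inclusions the constant is strictly worse unless $\gamma=1$.

The results are asymptotic, and their error terms are not claimed to be uniform as $\gamma$ tends to $0$ or $2$. Finding the best $\gamma$ for a given finite budget remains open.
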